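\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}[1]{\bigskip\noindent{\em\underline{Proof of #1}}\par\smallskip}

\title{Limit Laws and Simultaneous Confidence Bands for the Sieve Estimator of the Time-Dependent ROC Curve under Interval Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-dependent receiver operating characteristic (ROC) curve describes how well a marker separates subjects who fail by a given time from those who do not. For interval censored outcomes, Wu, Wang, Lin, Jia and Owzar estimated this curve by spline sieve maximum likelihood and proved consistency at each fixed time. We obtain the distribution theory of their estimator. With continuously distributed visit times, the estimated curve has an explicit Gaussian limit process and attains the one-dimensional minimax rate, although a bivariate function is fitted. With discrete visit times, it is root-$n$ consistent and efficient. The ordinary bootstrap is valid in both cases and gives confidence bands with asymptotically exact coverage, simultaneously in time and false positive rate. We also prove consistency without smoothness, a lower bound on the density, or separation of the visits. Throughout, the visits may be random in number and may depend on the marker.
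\end{abstract}

\section{Introduction}

The ROC curve and the area under it (AUC) are the usual summaries of the discriminating power of a marker $M$. When the outcome is an event time $T$, \cite{heagerty2000} define a curve $\ROC_t$ and an area $\AUC_t$ for each horizon $t$, by comparing the marker among subjects with $T\le t$ and subjects with $T>t$.

Many clinical events, such as tumor progression, are detected only at examinations, so that $T$ is known only to lie between two visits. A subject whose interval contains $t$ cannot be classified at that horizon. To decide from such data whether a marker is useful, and at which horizons, one needs confidence statements as well as estimates.

Several estimators are available. \cite{li2011} omit the unclassified subjects, and \cite{jacqmin2016} use an illness-death model. \cite{wucook2022} develop imputation and weighting estimators based on fitted models for the event and visit processes, while \cite{beyene2022} impute the unknown status from a survival model. Two proposals need no working model. \cite{diaz2020} give a nonparametric estimator and prove uniform consistency. \cite{wu2020}, the work closest to ours, fit the joint distribution of $(T,M)$ with the tensor splines of \cite{wuzhang2012}. Their Theorem~1 states that $\sup_p|\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)|\to_P0$ at each fixed $t$. It assumes a smooth density bounded away from zero and two separated visits independent of $(T,M)$. They examine bootstrap intervals by simulation. We know of no rate or limit law for their estimator, and of no confidence band with proved coverage for any model-free estimator in this problem.

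In this paper we strengthen that theorem in four ways. Let $s$ denote the smoothness of the joint distribution, as defined in Condition~C2 below.
\begin{enumerate}[(i)]
\item Consistency needs no smoothness, no lower bound on the density and no separation (Theorem~\ref{thm:cons}).
\item The estimator has a linear expansion, uniformly in $(t,p)$. For continuous visit times and $s>3/2$, its error is of order $n^{-s/(2s+1)}$ at a fixed time and $(\log n/n)^{s/(2s+1)}$ uniformly in time. Neither rate can be improved (Theorem~\ref{thm:rate}).
\item The whole estimated curve has an explicit Gaussian limit, which the bootstrap reproduces. For discrete visit times the rate is $n^{-1/2}$ and the estimator is efficient (Theorem~\ref{thm:clt}).
\item Bootstrap bands for the surface $(t,p)\mapsto\ROC_{0,t}(p)$ and the curve $t\mapsto\AUC_{0,t}$ have asymptotically exact coverage (Theorem~\ref{thm:band}).
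\end{enumerate}
The last two are the main results. All four concern the maximizer under the linear constraints used in computation. The proof in \cite{wu2020} restricts the sieve further by bounds on derivatives and likelihood contributions, and we do not need these restrictions.

The proofs use several known ideas. Without a marker, \cite{groeneboom2014} proved asymptotic normality of a smoothed likelihood estimator by showing that the unconstrained solution is monotone and that the integral part of the information operator does not affect the limiting variance. We follow this plan. Root-$n$ theory for discrete visits, again without a marker, is due to \cite{yu1998}. Sup-norm stability of spline projections underlies the regression theory of \cite{huang2003} and \cite{cattaneo2024}, and sieve Riesz representers are used as in \cite{chen2014}. Our consistency proof uses convexity in the manner of \cite{pfanzagl1988} and \cite{baraud2018}. The difficulty particular to our problem is that one observation links two distant times, so the information matrix is not banded. We must bound its inverse in sup-norm, and then obtain a remainder smaller than the one-dimensional rate.

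Section~2 defines the estimator and the confidence sets, and Section~3 discusses the scope of the results. The formal statements and their proofs follow in the last two sections.

\section{Methods}
\subsection{The Sieve Estimators of the ROC Curve and the AUC}

Let $T>0$, and let $M$ have a density $f_M$ on $[0,\tau_m]$. Put
\[
G_0(t,m)=f_M(m)\Pr(T\le t\mid M=m),\qquad t\in[0,\tau_t]\cup\{\infty\}.
\]
A subject is examined at times $0<V_1<\dots<V_N\le\tau_t$, where $N$ is random and bounded by a constant $N_0$. This is mixed case censoring \citep{schick2000}. We assume that the visits are independent of $T$ given $M$. Set $V_0=0$ and $V_{N+1}=\infty$, and let $(L,R]$ be the interval $(V_i,V_{i+1}]$ containing $T$. We observe $n$ independent copies of $X=(L,R,M)$, with law $P$ and empirical measure $\PP_n$. The model of \cite{wu2020} has $N=2$ and visits independent of $(T,M)$.

For a function $h$ with $h(0,\cdot)=0$, write $Dh(u,v,m)=h(v,m)-h(u,m)$. Define
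\[
Q_m(\cdot)=E\Big[\sum_{i=0}^N1\{(V_i,V_{i+1})\in\cdot\}\,\Big|\,M=m\Big],\qquad
\nu(du,dv,dm)=Q_m(du,dv)\,dm .
\]
Then $X$ has density $DG_0$ with respect to $\nu$, and by telescoping
\begin{equation}\label{eq:tel}
\int Dh\,d\nu=\int h(\infty,m)\,dm .
\end{equation}

Let $B_1,\dots,B_{p_n}$ be the B-splines of order $l\ge3$ on $[0,\tau_t]$, and let $\tilde B_1,\dots,\tilde B_K$ be those of order $l-1$ on $[0,\tau_m]$. The interior knots are simple and nonrandom. The sieve $\Theta_n$ consists of the functions
\[
G(t,m)=\sum_{j,k}c_{jk}B_j(t)\tilde B_k(m)\quad(t\le\tau_t),\qquad G(\infty,m)=\sum_kc_{\infty k}\tilde B_k(m),
\]
that satisfy
\begin{equation}\label{eq:cons}
0=c_{1k}\le c_{2k}\le\dots\le c_{p_nk}\le c_{\infty k}\ \text{ for all }k,\qquad\int G(\infty,m)\,dm\le1 .
\end{equation}
This is the sieve (3)--(5) of \cite{wu2020}, differentiated in $m$. Let $\hat G_n$ be any measurable maximizer of $\PP_n\log DG$ over $\Theta_n$. It exists by compactness, and rescaling shows that $\int\hat G_n(\infty,m)\,dm=1$.

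Each $G$ determines
\[
\TP_t(y)=\frac{\int_y^{\tau_m}G(t,m)\,dm}{\int_0^{\tau_m}G(t,m)\,dm},\qquad
\FP_t(y)=\frac{\int_y^{\tau_m}\{G(\infty,m)-G(t,m)\}\,dm}{\int_0^{\tau_m}\{G(\infty,m)-G(t,m)\}\,dm},
\]
and hence $\ROC_t(p)=\TP_t\{\FP_t^{-1}(p)\}$ and $\AUC_t=\int_0^1\ROC_t(p)\,dp$. Here $\FP_t^{-1}(p)=\inf\{y\ge0:\FP_t(y)\le p\}$. A subscript $0$ refers to $G_0$ and a hat to $\hat G_n$.

\subsection{Computing Confidence Sets}

Draw $n$ subjects with replacement, let $\PP_n^*$ be their empirical measure, and refit with the same knots. Stars denote the resulting estimates. Let $\cT$ be the set of possible visit times, and let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of
\[
\sup_{t\in\cT,\ p\in[0,1]}\big|\widehat{\ROC}{}^*_{n,t}(p)-\widehat{\ROC}_{n,t}(p)\big| .
\]
The ROC band is $\widehat{\ROC}_{n,t}(p)\pm\hat c_\alpha$. The AUC band is formed in the same way from $\sup_{t\in\cT}|\widehat{\AUC}{}^*_{n,t}-\widehat{\AUC}_{n,t}|$. At a single time one can use the percentile or BCa interval \citep{diciccio1996}. None of these procedures requires an estimate of the visit distribution.

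\section{Concluding Remarks}

The sieve estimates a bivariate function, for which the usual rate is $n^{-s/(2s+2)}$; see \cite{plancade2011} for current status data. The ROC curve integrates this function over the marker, and the plug-in estimator gains the full benefit of the integration without any correction step. The root-$n$ rate is unattainable over H\"older classes when visit times are continuous, but the same bootstrap procedure serves both designs.

\cite{wu2020} use about $n^{1/3}$ knots on each axis. This number is covered by Theorem~\ref{thm:cons}, and by all our results for discrete visits when $s>3/2$. For inference with continuous visits, our conditions call for $n^{\gamma}$ knots on each axis, with $1/(2s+1)<\gamma<1/4$. We do not treat knots placed at sample quantiles, and we do not prove that the jackknife acceleration constant of the BCa method tends to zero. The results are asymptotic, and we report no numerical study.

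\section*{Asymptotic Properties}

Theorem~\ref{thm:cons} uses none of the following conditions. The other results use all five. Fix constants $A$, $\tau_0>0$ and $1<s\le l-1$.

\subsection*{Regularity Conditions:}
\begin{enumerate}[C1.]
\item $\partial G_0/\partial t\ge1/A$ on $[0,\tau_t]\times[0,\tau_m]$.
\item On this rectangle, the derivatives of $G_0$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $A$. Those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $A$. The same holds for $G_0(\infty,\cdot)$.
\item The visits lie in a compact set $\cT\subset(0,\tau_t)$ and are at least $\tau_0$ apart.
\item Either $\cT$ is finite (the \emph{discrete design}), or it is a finite union of nondegenerate intervals (the \emph{continuous design}). Let $\lambda$ be counting or Lebesgue measure on $\cT$, respectively, plus unit masses at $0$ and $\infty$. Each $Q_m$ has a density $q(u,v\mid m)\le A$ with respect to $\lambda\times\lambda$, and the visit intensity $\int q(u,t\mid m)\lambda(du)$ is at least $1/A$ for $t\in\cT$.
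\item On each axis the largest knot spacing tends to zero, and its ratio to the smallest is bounded. In the continuous design, the endpoints of the intervals of $\cT$ are knots, and $J$ denotes the number of $B_j$ not vanishing identically on $\cT$. In the discrete design, $J$ denotes the number of points of $\cT$. In both cases $J=O(K)$ and $JK\log^2n=o(\sqrt n)$.
\end{enumerate}

Conditions C1--C4 correspond to those of \cite{wu2020}, with $s$ in place of their integer smoothness index. For two visits $(U,V)$ independent of $M$, the intensity is $f_U+f_V$. It is bounded below on $[\tau_1,\tau_2]$ if the density of $(U,V)$ is bounded below on $\{\tau_1\le u,\ u+\tau_0\le v\le\tau_2\}$ and $2\tau_0<\tau_2-\tau_1$.

Let $\cP$ be the class of distributions satisfying C1--C4 for the given constants and $\cT$. The symbols $\lesssim$ and $\asymp$ denote bounds that hold for large $n$, with constants uniform over $\cP$ and over $t$ and $p$. Put $\varepsilon_n=(JK\log n/n)^{1/2}$. Put $a_n=J^{-s}+K^{-s}$ in the continuous design and $a_n=K^{-s}$ in the discrete design. By C5,
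\begin{equation}\label{eq:small}
J(\varepsilon_n+a_n)\to0,\qquad\sqrt J\varepsilon_n^2=o\big(\sqrt{J/n}\,/\log n\big).
\end{equation}

We regard functions as defined on $\Omega=(\cT\cup\{0,\infty\})\times[0,\tau_m]$ and equal to zero at $t=0$. Their $L_r$-norms refer to $\lambda(dt)\,dm$. Let $b_1,\dots,b_J$ be the nonzero restrictions of the $B_j$ to $\cT$ in the continuous design, and the indicators of the points of $\cT$ in the discrete design. They are set to zero at $0$ and $\infty$. Let $b_\infty$ be the indicator of $\{\infty\}$. The span $S_n$ of the products $\phi_{jk}=b_j\tilde B_k$ contains the restriction to $\Omega$ of every member of $\Theta_n$.

The score in direction $h$ is $\sigma_h=Dh/DG_0$, and the information is $I(h,\phi)=P\sigma_h\sigma_\phi$. Take $q=0$ at pairs that cannot be consecutive under C3, and define, with $0/0=0$,
\[
\kappa(u,v,m)=\frac{q(u,v\mid m)+q(v,u\mid m)}{|G_0(v,m)-G_0(u,m)|},\qquad w(t,m)=\int\kappa(t,v,m)\lambda(dv).
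\]
Expanding the product $Dh\,D\phi$ gives
\begin{equation}\label{eq:info}
I(h,\phi)=\iint wh\phi\,d\lambda\,dm-\iiint\kappa(u,v,m)h(u,m)\phi(v,m)\,\lambda(du)\lambda(dv)\,dm .
\end{equation}
By C1--C4, $DG_0\asymp1$ $\nu$-almost everywhere, $\kappa\lesssim1$, and $w\asymp1$ for $t\ne0$. Moreover,
\begin{equation}\label{eq:norm}
\|\sigma_h\|_\infty\lesssim\|h\|_\infty,\qquad P|\sigma_h|\lesssim\|h\|_1,\qquad I(h,h)\asymp\|h\|_2^2 .
\end{equation}
For the lower bound, note that $h(V_i,m)^2\le(N_0+1)\sum_{i'}\{Dh(V_{i'},V_{i'+1},m)\}^2$. Summing over $i\le N+1$ and using C4 gives $\int h(t,m)^2\lambda(dt)\lesssim\int(Dh)^2dQ_m$ for each $m$.

Every linear functional $\ell$ on $S_n$ therefore has a unique \emph{representer} $r\in S_n$, defined by $I(r,\phi)=\ell(\phi)$ for all $\phi\in S_n$. For a probability measure $\PP$, let $z_\PP$ be the representer of $\phi\mapsto(\PP-P)\sigma_\phi$. Then
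\begin{equation}\label{eq:dual}
\ell(z_\PP)=(\PP-P)\sigma_r .
\end{equation}
Our first lemma shows that $z_\PP$ is the leading term in the error of the sieve estimator.

\begin{lem}\label{lem:exp}
Assume C1--C5.
\begin{enumerate}[(a)]
\item With probability $1-O(1/n)$ over the sample and the resample, both $(\PP,\hat G)=(\PP_n,\hat G_n)$ and $(\PP,\hat G)=(\PP_n^*,\hat G_n^*)$ satisfy
\begin{gather}
\|z_\PP\|_\infty\lesssim\varepsilon_n,\qquad\|\hat G-G_0-z_\PP\|_\infty\lesssim a_n+\sqrt J\varepsilon_n^2,\label{eq:exp}\\
|\PP\sigma_\phi^2-I(\phi,\phi)|\lesssim\sqrt J\varepsilon_n\,I(\phi,\phi)\quad\text{for all }\phi\in S_n.\label{eq:gram}
\end{gather}
\item Let $J_t=J$ for $t\in\cT$, and $J_\infty=1$. For bounded $g$, the representer $r$ of $\ell(\phi)=\int g(m)\phi(t,m)\,dm$ satisfies
\[
I(r,r)\lesssim J_t\|g\|_2^2,\qquad\|r\|_\infty\lesssim J_t\min(\|g\|_\infty,K\|g\|_1),\qquad|P\sigma_r|\lesssim\|g\|_\infty .
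\]
\end{enumerate}
\end{lem}

To pass to the ROC curve, let $\pi_t=\Pr(T\le t)$ and $y_{t,p}=\FP_{0,t}^{-1}(p)$, and define
\[
\tilde g_{t,p}(m)=-\ROC_{0,t}'(p)\,\frac{1(m>y_{t,p})-p}{1-\pi_t},\qquad
g_{t,p}(m)=\frac{1(m>y_{t,p})-\ROC_{0,t}(p)}{\pi_t}-\tilde g_{t,p}(m),
\]
\[
\Lambda_{t,p}(h)=\int g_{t,p}(m)h(t,m)\,dm+\int\tilde g_{t,p}(m)h(\infty,m)\,dm .
\]
Note that $\Lambda_{t,p}(G_0)=0$. The corresponding weight for the AUC is the strictly increasing function
\[
\psi_t(m)=\int_0^1g_{t,p}(m)\,dp=\frac{1-\FP_{0,t}(m)-\AUC_{0,t}}{\pi_t}+\frac{\AUC_{0,t}-\TP_{0,t}(m)}{1-\pi_t}.
\]

\begin{thm}\label{thm:cons}
Let $(T,M)$ have a joint density, let the largest knot spacings tend to zero, and let $p_nK=o(n)$. Fix $t\in(0,\tau_t)$ such that $0<\pi_t<1$ and $\FP_{0,t}$ is strictly decreasing. Suppose that for every $\delta>0$, each of $(t-\delta,t]$ and $[t,t+\delta)$ contains a visit with positive conditional probability given $M$, almost surely. Then
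\[
\sup_{p\in[0,1]}|\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)|\to_P0\quad\text{and}\quad\widehat{\AUC}_{n,t}\to_P\AUC_{0,t}.
\]
\end{thm}

\begin{thm}\label{thm:rate}
Assume C1--C5, and let $r_{t,p}$ be the representer of $\Lambda_{t,p}$.
\begin{enumerate}[(a)]
\item With probability $1-O(1/n)$,
\begin{equation}\label{eq:bahadur}
\sup_{t\in\cT,\ p\in[0,1]}\big|\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)-(\PP_n-P)\sigma_{r_{t,p}}\big|\lesssim a_n+\sqrt J\varepsilon_n^2 .
\end{equation}
Uniformly over $\cP$, the error $\sup_p|\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)|$ is $O_P(\sqrt{J/n}+a_n)$ for each $t\in\cT$. Its supremum over $t\in\cT$ is $O_P(\sqrt{J\log n/n}+a_n)$.
\item Consider the continuous design with $s>3/2$. The first bound is $O_P(n^{-s/(2s+1)})$ when $J\asymp K\asymp n^{1/(2s+1)}$. The second is $O_P\{(\log n/n)^{s/(2s+1)}\}$ when $J\asymp K\asymp(n/\log n)^{1/(2s+1)}$. If $\cP$ is nonempty and $A$ is large enough, these are the minimax rates over $\cP$, for the ROC curve and for the AUC.
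\end{enumerate}
\end{thm}

In the continuous design, put $b=(b_1,\dots,b_J)^\top$, $\Gamma=\int bb^\top d\lambda$ and $d_n(t)=b(t)^\top\Gamma^{-1}b(t)$. This quantity depends only on the knots and $\cT$, and is of order $J$.

In the discrete design, let $\mathbf I(m)$ be the matrix with entries $w(u,m)1(u=v)-\kappa(u,v,m)$, for $u,v\in\cT\cup\{\infty\}$. It is uniformly positive definite by the argument for \eqref{eq:norm}. Let $\mathbf g_{t,p}$ be the vector with $g_{t,p}$ in position $t$, $\tilde g_{t,p}$ in position $\infty$, and zeros elsewhere.

\begin{thm}\label{thm:clt}
Assume C1--C5 and $a_n=o(\sqrt{J/n})$.
\begin{enumerate}[(a)]
\item In the continuous design, let $u\mapsto w(u,\cdot)$ be continuous at $t$ as a map from $\cT$ to $L_2[0,\tau_m]$. Then, in $\ell^\infty[0,1]$,
\[
\sqrt{n/d_n(t)}\,\big\{\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)\big\}\rightsquigarrow\int_0^{\tau_m}\frac{g_{t,p}(m)}{\sqrt{w(t,m)}}\,dW(m),
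\]
where $W$ is standard Brownian motion. In particular,
\[
\sqrt{n/d_n(t)}\,\big(\widehat{\AUC}_{n,t}-\AUC_{0,t}\big)\rightsquigarrow N\Big(0,\int_0^{\tau_m}\frac{\psi_t(m)^2}{w(t,m)}\,dm\Big).
\]
\item In the discrete design, $\sqrt n\{\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)\}$ converges weakly in $\ell^\infty(\cT\times[0,1])$ to a centered Gaussian process with covariance $\int\mathbf g_{t,p}^\top\mathbf I^{-1}\mathbf g_{t',p'}\,dm$. Each $\widehat{\ROC}_{n,t}(p)$ and each $\widehat{\AUC}_{n,t}$ is asymptotically efficient, even in the model where the visit distribution is known.
\item In both cases, the conditional law of $\widehat{\ROC}{}^*_{n,t}-\widehat{\ROC}_{n,t}$, normalized in the same way, converges in probability to the same limit. The percentile interval for $\AUC_{0,t}$ has asymptotically nominal coverage. So does the BCa interval with any acceleration constant that is $o_P(1)$.
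\end{enumerate}
\end{thm}

\begin{thm}\label{thm:band}
Assume C1--C5 and $a_n=o\{\sqrt{J/(n\log n)}\}$, and let $0<\alpha<1$. Then
\[
\Pr\Big\{|\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)|\le\hat c_\alpha\ \text{ for all }t\in\cT,\ p\in[0,1]\Big\}\to1-\alpha,
\]
and the same holds for the AUC band. In the continuous design the convergence is uniform over $\cP$, and the widths are $O_P(\sqrt{J\log n/n})$.
\end{thm}

In the continuous design with $s>3/2$, the choice $J\asymp K\asymp(n\log^2n)^{1/(2s+1)}$ meets the growth conditions of Theorems~\ref{thm:clt} and~\ref{thm:band}. The width of the bands is then within a power of $\log n$ of the minimax rate.

\section*{Technical Proofs}

In the proofs that assume C5 we use two standard facts. The first is the stability of B-splines \citep{deboor2001,schumaker1981}. On each knot interval, the sup-norm of a spline is comparable to the largest absolute coefficient of the B-splines that are nonzero there. Let $\mu_{jk}=\|\phi_{jk}\|_1$, which is of order $1/(JK)$ for finite $j$ and $1/K$ for $j=\infty$. For $\phi=\sum x_{jk}\phi_{jk}$ it follows that
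\begin{equation}\label{eq:stable}
\|\phi\|_\infty\asymp\max|x_{jk}|,\qquad\|\phi\|_2^2\asymp\sum\mu_{jk}x_{jk}^2,\qquad\int\phi(t,m)^2dm\lesssim J_t\|\phi\|_2^2 .
\end{equation}

The second is the decay of inverses of band matrices \citep{demko1984}. Let $\mathbf B$ be symmetric with spectrum in $[c,C]\subset(0,\infty)$, and suppose that its entries, or blocks, vanish when their indices are more than $l$ apart. Then the entries, or block norms, of $\mathbf B^{-1}$ decay geometrically in the distance between the indices, with constants depending only on $c$, $C$ and $l$. This follows from $\mathbf B^{-1}=C^{-1}\sum_{i\ge0}(\mathrm{Id}-\mathbf B/C)^i$.

\pf{Theorem \ref{thm:cons}}

We first approximate $G_0$. Let $\xi_j$ be the left endpoint of the support of $B_j$. Let $\mathcal A_nG$ be the spline with coefficients
\[
c_{jk}=\int G(\xi_j,m)\tilde B_k(m)\,dm\Big/\int\tilde B_k(m)\,dm,\qquad\xi_\infty=\infty .
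\]
Then $\mathcal A_nG_0$ belongs to $\Theta_n$ and has total mass one. The operator $\mathcal A_n$ does not increase the norm $\int\sup_t|G(t,m)|\,dm$, and $\mathcal A_nG\to G$ for jointly continuous $G$. Since $G_0(\cdot,m)$ is continuous and bounded by $f_M(m)$, the function $G_0$ is a limit of jointly continuous functions in this norm. Hence $\mathcal A_nG_0\to G_0$.

Mix $\mathcal A_nG_0$ with the member of $\Theta_n$ that equals $t/(2\tau_t\tau_m)$ for $t\le\tau_t$ and $1/\tau_m$ at $\infty$, giving the latter weight $1/n$. We obtain $\bar G_n\in\Theta_n$ of mass one, with $D\bar G_n>0$ and $\int|D\bar G_n-DG_0|\,d\nu\to0$.

For $G\in\Theta_n$, let $f_G=(D\bar G_n-DG)/(D\bar G_n+DG)$, so that $|f_G|\le1$. Since $\Theta_n$ is convex, the derivative of the log likelihood at $\hat G_n$ towards $\bar G_n$ is nonpositive. That is, $\PP_n(D\bar G_n/D\hat G_n)\le1$. The inequality $(x-1)/(x+1)\le(x-1)/2$, valid for $x\ge0$, now gives $\PP_nf_{\hat G_n}\le0$.

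The subgraph of $f_G$ is $\{(x,u):(1-u)D\bar G_n(x)-(1+u)DG(x)>0\}$. These are positivity sets of functions in a vector space of dimension $O(p_nK)$, so their VC index is $O(p_nK)$. By Theorems 2.6.7 and 2.14.1 of \cite{vw1996},
\[
E\sup_{G\in\Theta_n}|(\PP_n-P)f_G|=O(\sqrt{p_nK/n})\to0 .
\]
Both $D\bar G_n$ and $D\hat G_n$ integrate to one by \eqref{eq:tel}. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\frac14\Big(\int|D\bar G_n-D\hat G_n|\,d\nu\Big)^2&\le\frac12\int\frac{(D\bar G_n-D\hat G_n)^2}{D\bar G_n+D\hat G_n}\,d\nu=\int f_{\hat G_n}D\bar G_n\,d\nu\\
&\le(P-\PP_n)f_{\hat G_n}+\int|D\bar G_n-DG_0|\,d\nu=o_P(1).
\end{align*}
Thus $\eta(m)=\int|D\hat G_n-DG_0|\,dQ_m$ satisfies $\int\eta\,dm\to_P0$.

By telescoping, $\eta(m)$ bounds the mean of $\max_{i\le N+1}|\hat G_n-G_0|(V_i,m)$ over a new visit schedule drawn given $M=m$. In particular, $|\hat G_n-G_0|(\infty,m)\le\eta(m)$. For small $\delta$, let $\beta_\delta(m)$ be the smaller of the two conditional probabilities in the theorem. Monotonicity in time yields
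\[
G_0(t-\delta,m)-\frac{\eta(m)}{\beta_\delta(m)}\le\hat G_n(t,m)\le G_0(t+\delta,m)+\frac{\eta(m)}{\beta_\delta(m)} .
\]
Fix $\gamma\in(0,1)$. Use this bound where $\beta_\delta\ge\gamma$, and use $|\hat G_n-G_0|(t,m)\le f_M(m)+\eta(m)$ elsewhere. Then
\[
\int|\hat G_n-G_0|(t,m)\,dm\le\Pr(|T-t|\le\delta)+\Pr\{\beta_\delta(M)<\gamma\}+\gamma^{-1}\int\eta\,dm .
\]
Let $n\to\infty$, then $\gamma\to0$, then $\delta\to0$. The left side tends to zero in probability, so $\widehat{\TP}_{n,t}$ and $\widehat{\FP}_{n,t}$ are uniformly consistent.

Finally, let $\hat y=\widehat{\FP}{}^{-1}_{n,t}(p)$. By continuity $\widehat{\FP}_{n,t}(\hat y)=p$, so $\FP_{0,t}(\hat y)=p+o_P(1)$ uniformly in $p$. Also, uniformly in $p$,
\[
\widehat{\ROC}_{n,t}(p)=\TP_{0,t}(\hat y)+o_P(1)=\ROC_{0,t}\{\FP_{0,t}(\hat y)\}+o_P(1).
\]
The function $\ROC_{0,t}$ is uniformly continuous, and both assertions follow. $\square$

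\pf{Theorem \ref{thm:rate}}

\emph{Linearization.} Let $G=G_0+h$, where $h$ is continuous in $m$ and $\|h\|_\infty$ is small. For $t\in\cT$, the functions $G_0(t,\cdot)$ and $G_0(\infty,\cdot)-G_0(t,\cdot)$ are Lipschitz and bounded away from zero. Hence $y=y_{t,p}$ and $y'=\FP_t^{-1}(p)$ differ by $O(\|h\|_\infty)$. Since $\FP_t(y')=\FP_{0,t}(y)$, Cauchy's mean value theorem gives a point $y''$ between them such that
\[
\ROC_t(p)-\ROC_{0,t}(p)=(\TP_t-\TP_{0,t})(y)-\frac{\TP_t'(y'')}{\FP_t'(y'')}\,(\FP_t-\FP_{0,t})(y).
\]
The quotient equals $\ROC_{0,t}'(p)+O(\|h\|_\infty)$. Expanding the ratios that define $\TP_t$ and $\FP_t$, we obtain, uniformly in $t$ and $p$,
\begin{equation}\label{eq:frechet}
\ROC_t(p)-\ROC_{0,t}(p)=\Lambda_{t,p}(h)+O(\|h\|_\infty^2).
\end{equation}
Since $|\Lambda_{t,p}(h)|\lesssim\|h\|_\infty$, equations \eqref{eq:dual}, \eqref{eq:exp} and \eqref{eq:frechet} prove \eqref{eq:bahadur}. They also prove it with $\widehat{\ROC}{}^*_{n,t}$ and $\PP_n^*$ in place of $\widehat{\ROC}_{n,t}$ and $\PP_n$.

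\emph{Fixed time.} Write $z=z_{\PP_n}$ and $Z(t,y)=\int_0^yz(t,m)\,dm$, for $t\in\cT\cup\{\infty\}$. Let $g$ be the indicator of $(y,y+\delta]$, and let $r$ be as in Lemma~\ref{lem:exp}(b). Then $P\sigma_r^2\lesssim J_t\delta$ and $\|\sigma_r\|_\infty^2\lesssim J_t^2K\delta$. By \eqref{eq:dual} and $JK\le n$,
\begin{equation}\label{eq:fourth}
E|Z(t,y+\delta)-Z(t,y)|^4\lesssim\frac{(P\sigma_r^2)^2}{n^2}+\frac{\|\sigma_r\|_\infty^2P\sigma_r^2}{n^3}\lesssim\Big(\frac{J_t\delta}{n}\Big)^2 .
\end{equation}
By Kolmogorov's criterion \citep[Theorem 2.2.4]{vw1996}, the processes $\sqrt{n/J_t}\,Z(t,\cdot)$ are tight in $C[0,\tau_m]$, and their sup-norms have bounded fourth moments. The function $p\mapsto\Lambda_{t,p}(z)$ is the image of $\{Z(t,\cdot),Z(\infty,\cdot)\}$ under a linear map into $C[0,1]$ of norm $O(1)$. With \eqref{eq:small} and \eqref{eq:bahadur}, this proves the first rate.

\emph{All times.} Only the continuous design needs further argument. Let $\mathcal G_n$ be a product grid in $\cT\times[0,1]$ with mesh at most $1/n$ and $O(n^2)$ points, which includes the value $p=1/2$. The quantities $\pi_t$, $y_{t,p}$, $\ROC_{0,t}(p)$ and $\ROC_{0,t}'(p)$ are Lipschitz in $(t,p)$, and $|\partial z/\partial t|\lesssim J\|z\|_\infty=o(1)$ on the event of Lemma~\ref{lem:exp}. So the supremum of $|\Lambda_{t,p}(z)|$ exceeds its maximum over $\mathcal G_n$ by $O(1/n)$. Lemma~\ref{lem:exp}(b) gives
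\begin{equation}\label{eq:rtp}
P\sigma_{r_{t,p}}^2\lesssim J,\qquad\|\sigma_{r_{t,p}}\|_\infty\lesssim J,\qquad|P\sigma_{r_{t,p}}|\lesssim1 .
\end{equation}
By Bernstein's inequality, the maximum over $\mathcal G_n$ is $O(\sqrt{J\log n/n})$ with probability $1-O(1/n)$. This completes (a). The choices in (b) meet the growth conditions of C5 because $2/(2s+1)<1/2$.

\emph{Lower bounds.} The AUC error is at most the sup-norm ROC error, so it suffices to treat the AUC. Fix a conditional visit distribution allowed in $\cP$. Let $G^0$ correspond to the uniform law on $[0,\tau_t]\times[0,\tau_m]$, and let $A$ be so large that $G^0$ satisfies C1 and C2 with $A/2$. Take a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For $t_i\in\cT$ put
\[
h_i(t,m)=c\,\delta^s\chi\{(t-t_i)/\delta\}(m-\tau_m/2),\qquad h_i(\infty,m)=0 .
\]
For small $c$ and $\delta$, the function $G^0+h_i$ defines a member of $\cP$ with the same marginals as $G^0$. When the marker is uniform,
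\[
\AUC_t=\frac{\int(m/\tau_m)G(t,m)\,dm-\pi_t^2/2}{\pi_t(1-\pi_t)} .
\]
So $h_i$ changes $\AUC_{t_i}$ by an amount of order $c\delta^s$, and leaves $\AUC_t$ unchanged for $|t-t_i|\ge\delta$. The Kullback--Leibler divergence of the perturbed sample from the unperturbed one is at most $nI(h_i,h_i)\lesssim c^2n\delta^{2s+1}$.

For a fixed time, take $\delta=n^{-1/(2s+1)}$, so that the divergence is bounded. For the supremum, take $\delta=(\log n/n)^{1/(2s+1)}$ and a number of order $1/\delta$ of points $t_i$ that are $2\delta$ apart. For small $c$, the divergences are then below one tenth of the logarithm of the number of alternatives. The two-point and many-hypothesis bounds \citep[Theorems 2.2 and 2.5]{tsybakov2009} show, in the respective cases, that every estimator has error $\gtrsim\delta^s$ with probability bounded away from zero under some member of $\cP$. $\square$

\pf{Theorem \ref{thm:clt}}

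By \eqref{eq:small} and \eqref{eq:bahadur}, we may replace the estimation error by $\Lambda_{t,p}(z)$. This is a fixed continuous linear image of $\{Z(t,\cdot),Z(\infty,\cdot)\}$, and tightness was shown in \eqref{eq:fourth}. A linear combination of values of $Z$ has the form $\ell(z)=(\PP_n-P)\sigma_r$, where $\ell$ is a finite sum of functionals as in Lemma~\ref{lem:exp}(b), with step functions $g$. Since $\|\sigma_r\|_\infty/\sqrt{nJ}\to0$, Lindeberg's condition holds. It remains to find the limiting variances.

\emph{Part (a).} Here $\sup_y|Z(\infty,y)|=O_P(n^{-1/2})$ is negligible, and $P\sigma_r=O(1)$. It suffices to show, for $\ell(\phi)=\int g(m)\phi(t,m)\,dm$ with $g$ bounded, that
\begin{equation}\label{eq:var}
I(r,r)/d_n(t)\to\int g(m)^2/w(t,m)\,dm .
\end{equation}

Let $k_t(u)=b(t)^\top\Gamma^{-1}b(u)$. Then $\int k_t(u)\phi(u,m)\lambda(du)=\phi(t,m)$ for $\phi\in S_n$. The matrix $J\Gamma$ is banded and has eigenvalues of order one, so $\int k_t^2d\lambda=k_t(t)=d_n(t)\asymp J$. For large $n$ it is also block diagonal, with one block for each component of $\cT$. The geometric decay of its inverse gives
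\[
\int|k_t|\,d\lambda\lesssim1,\qquad\int_{|u-t|>\delta}k_t^2\,d\lambda=o(J)\quad\text{for each }\delta>0 .
\]

Choose splines $g_n$ in the span of the $\tilde B_k$ with $g_n\to g/w(t,\cdot)$ in $L_2$, and put $\tilde r(u,m)=k_t(u)g_n(m)$. By \eqref{eq:info}, for $\phi\in S_n$,
\begin{align*}
I(\tilde r-r,\phi)={}&\iint k_t(u)\{w(u,m)g_n(m)-g(m)\}\phi(u,m)\,\lambda(du)\,dm\\
&-\iiint\kappa(u,v,m)k_t(u)g_n(m)\phi(v,m)\,\lambda(du)\lambda(dv)\,dm .
\end{align*}
The second term is $O(\|\phi\|_2)$. For the first, note that
\[
\|w(u,\cdot)g_n-g\|_2\lesssim\|w(u,\cdot)-w(t,\cdot)\|_2+o(1).
\]
By Cauchy--Schwarz, the concentration of $k_t^2$ and the continuity of $w$, the first term is $o(\sqrt J)\|\phi\|_2$, uniformly in $\phi$. Taking $\phi=\tilde r-r$ gives $\|\tilde r-r\|_2=o(\sqrt J)$. By \eqref{eq:stable},
\[
I(r,r)=\ell(r)=\ell(\tilde r)+o(J)=d_n(t)\int gg_n\,dm+o(J),
\]
which is \eqref{eq:var}. Integration over $p$ gives the statement about the AUC.

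\emph{Part (b).} Write $\ell(\phi)=\int\mathbf g(m)^\top\phi(\cdot,m)\,dm$ and $r^0=\mathbf I^{-1}\mathbf g$. Then $I(r^0,h)=\ell(h)$ for every square integrable $h$, so $r$ is the $I$-orthogonal projection of $r^0$ on $S_n$. The $L_2$-distance from $r^0$ to $S_n$ tends to zero. Thus $\sigma_r\to\sigma_{r^0}$ in $L_2(P)$, and
\[
\sqrt n\,\ell(z)=\sqrt n(\PP_n-P)\sigma_{r^0}+o_P(1).
\]
For $\ell=\Lambda_{t,p}$ we have $P\sigma_{r^0}=I(r^0,G_0)=\Lambda_{t,p}(G_0)=0$, and the covariance formula follows.

For efficiency, let $h$ be smooth in $m$ with $\int h(\infty,m)\,dm=0$. Extend it smoothly to $t\in[0,\tau_t]$, with $h(0,\cdot)=0$ and $h(\tau_t,\cdot)=h(\infty,\cdot)$. By C1, $G_0+\vartheta h$ defines a distribution for small $|\vartheta|$. This submodel keeps the visit distribution fixed and has score $\sigma_h$. By \eqref{eq:frechet}, the derivative of $\ROC_t(p)$ along it is $\Lambda_{t,p}(h)=P\sigma_{r^0}\sigma_h$.

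By \eqref{eq:tel}, $\int r^0(\infty,m)\,dm=P\sigma_{r^0}=0$, so $r^0$ is an $L_2$-limit of such $h$. Hence $\sigma_{r^0}$ is a gradient in the closure of the scores, that is, the efficient influence function. An estimator that is asymptotically linear with this influence function is efficient \citep[Lemma 25.23]{vdv1998}. The same argument with $\ell=\int_0^1\Lambda_{t,p}\,dp$ covers the AUC.

\emph{Part (c).} Subtract \eqref{eq:bahadur} from its bootstrap version. The bootstrap error is $(\PP_n^*-\PP_n)\sigma_{r_{t,p}}+o_P(\sqrt{J/n})$, uniformly in $(t,p)$. By Markov's inequality, the remainder is also negligible conditionally, in probability.

By \eqref{eq:gram}, with probability tending to one, $\PP_n\sigma_\phi^2\le2P\sigma_\phi^2$ for all $\phi\in S_n$. So \eqref{eq:fourth} holds conditionally for the bootstrap process, as does Lindeberg's condition. The conditional variance of one summand is
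\[
\PP_n\sigma_r^2-(\PP_n\sigma_r)^2=P\sigma_r^2-(P\sigma_r)^2+o_P(J).
\]
The conditional limit is therefore the same as in (a) or (b).

The normal limit of the AUC is centered, and it is nondegenerate because $\psi_t\ne0$. This validates the percentile interval. It also shows that the BCa bias correction tends to zero. If the acceleration is $o_P(1)$, the adjusted BCa levels then converge to the nominal ones. $\square$

\pf{Theorem \ref{thm:band}}

The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function. The discrete case therefore follows from Theorem~\ref{thm:clt}(b) and (c). In the continuous case we argue along an arbitrary sequence in $\cP$, which gives uniformity.

We use Propositions 2.1 and 4.3 and Lemma A.1 of \cite{cck2017} in the following form. Consider $n$ i.i.d.\ centered vectors in $\mathbb R^d$, $d\ge3$, whose coordinates have variances in a fixed interval $[\delta,C]\subset(0,\infty)$ and are bounded by $H_n\ge1$. Suppose that $H_n^2\log^7(dn)=o(n)$, and let $Y$ be centered Gaussian with the same covariance. Uniformly over rectangles, the law of the normalized sum differs from that of $Y$ by $o(1)$, and its empirical bootstrap law differs from that of $Y$ by $o_P(1)$. Moreover, with a constant depending on $\delta$,
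\begin{equation}\label{eq:naz}
\sup_x\Pr\big(\big|\max_i|Y_i|-x\big|\le u\big)\lesssim u\sqrt{\log d}\qquad(u>0).
\end{equation}

Let $U_n$ and $U_n^*$ be $\sqrt{n/J}$ times the suprema of the absolute estimation error and the absolute bootstrap error. For $\gamma=(t,p)\in\mathcal G_n$, put $f_\gamma=(\sigma_{r_\gamma}-P\sigma_{r_\gamma})/\sqrt J$. By \eqref{eq:small}, both versions of \eqref{eq:bahadur}, and the grid argument in the proof of Theorem~\ref{thm:rate},
\begin{equation}\label{eq:max}
\begin{split}
U_n&=\max_\gamma|\sqrt n\,\PP_nf_\gamma|+o_P(1/\sqrt{\log n}),\\
U_n^*&=\max_\gamma|\sqrt n(\PP_n^*-\PP_n)f_\gamma|+o_P(1/\sqrt{\log n}).
\end{split}
\end{equation}
By \eqref{eq:rtp}, $Pf_\gamma^2\lesssim1$ and $\|f_\gamma\|_\infty\lesssim\sqrt J$, and $J=o(n^{1/4})$ by C5. The variances degenerate near $p=0$ and $p=1$, so the cited results do not apply directly. We show that coordinates of small variance do not contribute to the maxima.

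Choose a number of order $J$ of grid times $t_i$ such that no $b_j$ is nonzero at two of them, and put $\gamma_i=(t_i,1/2)$. Choose $j_i$ with $b_{j_i}(t_i)\ge1/l$, and let
\[
\varphi_i(u,m)=b_{j_i}(u)(m-y_{t_i,1/2}),
\]
which belongs to $S_n$. The weight $g_{t_i,1/2}(m)$ has the sign of $m-y_{t_i,1/2}$, and its modulus is bounded below. Hence
\[
I(r_{\gamma_i},\varphi_i)\gtrsim1,\qquad I(r_{\gamma_{i'}},\varphi_i)=0\quad(i'\ne i),\qquad I(\varphi_i,\varphi_i)\lesssim1/J .
\]
By Cauchy--Schwarz and the last bound in \eqref{eq:rtp}, both $Pf_{\gamma_i}^2$ and $P(f_{\gamma_i}-f_{\gamma_{i'}})^2$ exceed a constant $c_1>0$.

Let $Y$ be centered Gaussian with the covariance of $(f_\gamma)$. The condition on $a_n$ implies $\log J\gtrsim\log n$. Sudakov's minoration and Gaussian concentration therefore give $c_2>0$ such that $\max_i|Y_{\gamma_i}|\ge c_2\sqrt{\log n}$ with probability tending to one.

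Take $\delta<c_1$, and consider the coordinates with $Pf_\gamma^2<\delta$. Their conditional bootstrap variances are at most $2\delta+O(1/J)$ by \eqref{eq:gram}. By Bernstein's inequality, both maxima over these coordinates are at most $C\sqrt{\delta\log n}$ with probability tending to one, where $C$ does not depend on $\delta$. Fix $\delta$ so that $C\sqrt\delta<c_2/2$.

The cited results apply to the remaining coordinates, which include every $\gamma_i$. Let $\mathcal F_n$ be the distribution function of the maximum of $|Y_\gamma|$ over these coordinates. It is continuous. The two maxima over these coordinates have laws within $o_P(1)$ of $\mathcal F_n$ in Kolmogorov distance, conditionally so for the bootstrap. With probability tending to one they are at least $c_2\sqrt{\log n}$, and so they equal the full maxima in \eqref{eq:max}.

By \eqref{eq:naz}, the remainders in \eqref{eq:max} are negligible. Thus the distribution function of $U_n$, and the conditional one of $U_n^*$, are uniformly within $o_P(1)$ of $\mathcal F_n$. For each small $u>0$, with probability tending to one,
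\[
\mathcal F_n^{-1}(1-\alpha-u)\le\sqrt{n/J}\,\hat c_\alpha\le\mathcal F_n^{-1}(1-\alpha+u)=O(\sqrt{\log n}).
\]
The statements on coverage and width follow.

For the AUC, repeat the argument with $\int_0^1\Lambda_{t,p}\,dp$ and $\varphi_i(u,m)=b_{j_i}(u)(m-\tau_m/2)$. The required bound $\int\psi_t(m)(m-\tau_m/2)\,dm\gtrsim1$ holds because $\psi_t'\gtrsim1$. $\square$

\pf{Lemma \ref{lem:exp}}

We use the two deterministic Lemmas~\ref{lem:inv} and~\ref{lem:approx}, which are proved below. Write $\iota=(j,k)$, and for a linear functional on $S_n$ put $|\ell|_*=\max_\iota|\ell(\phi_\iota)|/\mu_\iota$. Let $G_n$ be the approximation in Lemma~\ref{lem:approx}, and let $e=G_n-G_0$.

\emph{Part (b).} By \eqref{eq:stable}, $I(r,r)=\ell(r)\lesssim\sqrt{J_t}\|g\|_2\|r\|_2$. With \eqref{eq:norm}, this gives the first bound. Next, $|\ell(\phi_{jk})|\lesssim b_j(t)\min(\|g\|_\infty/K,\|g\|_1)$, so Lemma~\ref{lem:inv} gives the second. Since $\sigma_{G_0}=1$,
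\[
|P\sigma_r|=|\ell(G_n)-I(r,e)|\lesssim\|g\|_\infty(1+\sqrt Ja_n)\lesssim\|g\|_\infty .
\]

\emph{Part (a), concentration.} Write $\sigma_\iota=\sigma_{\phi_\iota}$. The functions $\sigma_\iota$ and $\sigma_\iota\sigma_{\iota'}$, together with their absolute values, form a uniformly bounded family with $O(n)$ members. By Bernstein's inequality, with probability $1-O(1/n)$ every member $f$ satisfies
\begin{equation}\label{eq:bern}
|(\PP-P)f|\lesssim\sqrt{P|f|\log n/n}+\log n/n
\end{equation}
for $\PP=\PP_n$. On this event $\PP_n|f|\lesssim P|f|+\log n/n$. A conditional application of Bernstein's inequality then gives \eqref{eq:bern} for $\PP=\PP_n^*$ as well, with the same order of probability. From here on the argument is deterministic and applies to either measure.

We have $P|\sigma_\iota|\lesssim\mu_\iota$ and $\mu_\iota\gtrsim1/(JK)$. Since the basis functions sum to at most one, $\sum_{\iota'}|\sigma_{\iota'}|\lesssim1$. Also, for each $\iota$, only $O(J)$ of the products $\sigma_\iota\sigma_{\iota'}$ are nonzero, because the marker supports must overlap. By \eqref{eq:bern} and Cauchy--Schwarz,
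\[
\sum_{\iota'}|(\PP-P)\sigma_\iota\sigma_{\iota'}|\lesssim\sqrt{J\mu_\iota\log n/n}+J\log n/n\lesssim\sqrt J\varepsilon_n\mu_\iota .
\]
Similarly $|(\PP-P)\sigma_\iota|\lesssim\varepsilon_n\mu_\iota$ and $\PP|\sigma_\iota|\lesssim\mu_\iota$. Thus, as functionals of $\phi$, for all $h\in S_n$ and all bounded $f$,
\begin{equation}\label{eq:three}
|(\PP-P)\sigma_\phi|_*\lesssim\varepsilon_n,\qquad|(\PP-P)\sigma_\phi\sigma_h|_*\lesssim\sqrt J\varepsilon_n\|h\|_\infty,\qquad|\PP\sigma_\phi f|_*\lesssim\|f\|_\infty .
\end{equation}

Lemma~\ref{lem:inv} now gives $\|z_\PP\|_\infty\lesssim\varepsilon_n$. Consider the operator that sends $h\in S_n$ to the representer of $\phi\mapsto(\PP-P)\sigma_\phi\sigma_h$. By the same lemma, its norm with respect to $\|\cdot\|_\infty$ is $O(\sqrt J\varepsilon_n)$, and so are its eigenvalues. The operator is self-adjoint with respect to $I$, which proves \eqref{eq:gram}.

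\emph{Part (a), the unconstrained solution.} On $\{G\in S_n:DG>0\ \PP\text{-a.s.}\}$, define
\[
\mathbb M(G)=\PP\log DG-\int G(\infty,m)\,dm .
\]
This function is strictly concave by \eqref{eq:gram}. By \eqref{eq:tel}, its derivative at $G_n+h$ in direction $\phi$ is $\PP\{\sigma_\phi/(1+\sigma_{e+h})\}-P\sigma_\phi$. Since $1/(1+x)=1-x+x^2/(1+x)$, the point $G_n+h$ is stationary exactly when, for all $\phi\in S_n$,
\[
I(h,\phi)=(\PP-P)\sigma_\phi-(\PP-P)\sigma_\phi\sigma_h+\PP\Big[\sigma_\phi\Big\{\frac{\sigma_{e+h}^2}{1+\sigma_{e+h}}-\sigma_e\Big\}\Big].
\]
Let $\Phi(h)$ be the representer of the right side. Consider the ball $\|h\|_\infty\le\rho_n=C_1(\varepsilon_n+a_n)$ in $S_n$, where $C_1\ge1$. For large $n$, $|\sigma_{e+h}|\le1/2$ on this ball. By \eqref{eq:three} and Lemma~\ref{lem:inv}, with constants independent of $C_1$,
\begin{align*}
\|\Phi(h)-z_\PP\|_\infty&\lesssim\sqrt J\varepsilon_n\rho_n+\rho_n^2+a_n,\\
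\|\Phi(h)-\Phi(h')\|_\infty&\lesssim(\sqrt J\varepsilon_n+\rho_n)\|h-h'\|_\infty .
\end{align*}
Choose $C_1$ large, and then $n$ large. Then $\Phi$ is a contraction of the ball into itself. Let $\tilde h$ be its fixed point. The function $\tilde G=G_n+\tilde h$ is the unique maximizer of $\mathbb M$, and
\[
\|\tilde G-G_0-z_\PP\|_\infty\lesssim a_n+\sqrt J\varepsilon_n^2 .
\]

\emph{Part (a), the constraints.} Stationarity in the direction $\phi=\tilde G$ gives $\int\tilde G(\infty,m)\,dm=1$. Since $J\rho_n\to0$, Lemma~\ref{lem:approx} shows that $\tilde G$ is the restriction of a member of $\Theta_n$. For any $G\in\Theta_n$ with positive likelihood,
\[
\PP\log DG\le\mathbb M(G)+1\le\mathbb M(\tilde G)+1=\PP\log D\tilde G,
\]
and equality forces $G=\tilde G$ on $\Omega$. Thus every sieve maximizer equals $\tilde G$ on $\Omega$, which proves \eqref{eq:exp}. $\square$

\begin{lem}\label{lem:inv}
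Under C1--C5, the representer $r$ of any linear functional $\ell$ on $S_n$ satisfies $\|r\|_\infty\lesssim|\ell|_*$.
\end{lem}

\pf{Lemma \ref{lem:inv}}

Assume $|\ell|_*=1$, and use the normalized basis $\phi_\iota/\sqrt{\mu_\iota}$. Let $\mathbf A$ be the matrix of $I$, and let $\mathbf D$ be that of the first term in \eqref{eq:info}. Both have eigenvalues of order one, by \eqref{eq:norm}, \eqref{eq:stable} and $w\asymp1$. The coefficient vector $x$ of $r$ solves $\mathbf Ax=y$, where $|y_\iota|\le\sqrt{\mu_\iota}$.

First group the coordinates by the marker index $k$. Each block of $y$ has Euclidean norm $O(K^{-1/2})$. The matrix $\mathbf A$ is block banded in $k$, so the block norms of $\mathbf A^{-1}$ decay geometrically. Hence each block of $x$ also has norm $O(K^{-1/2})$. At any $m$, at most $l-1$ of the $\tilde B_k$ are nonzero. The stability of the $b_j$ therefore gives
\[
\sup_m\int r(u,m)^2\lambda(du)\lesssim K\max_k\sum_jx_{jk}^2\lesssim1 .
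\]

Since $\kappa$ is bounded and $\lambda$ is finite, $\int\kappa(u,v,m)r(u,m)\lambda(du)$ is bounded uniformly in $(v,m)$. Moving the second term of \eqref{eq:info} to the right side, we obtain $\mathbf Dx=y'$ with $|y'_\iota|\lesssim\sqrt{\mu_\iota}$.

The matrix $\mathbf D$ does not couple finite $j$ with $j=\infty$. Within each of these two groups it is banded in $(j,k)$, and the $\mu_\iota$ are comparable. By geometric decay, $\mathbf D^{-1}$ has bounded absolute row sums. Hence $|x_\iota|\lesssim\sqrt{\mu_\iota}$, and \eqref{eq:stable} gives $\|r\|_\infty\lesssim1$. $\square$

\begin{lem}\label{lem:approx}
Under C1--C5, there are $G_n\in S_n$ and $c>0$ such that $\|G_n-G_0\|_\infty\lesssim a_n$ and the following holds for large $n$. Every $G\in S_n$ with $\|G-G_n\|_\infty\le c/J$ and $\int G(\infty,m)\,dm=1$ is the restriction to $\Omega$ of a member of $\Theta_n$.
\end{lem}

\pf{Lemma \ref{lem:approx}}

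The two B-spline bases have dual functionals $\zeta_j$ and $\tilde\zeta_k$ that are uniformly bounded with respect to the sup-norm on the support of the corresponding B-spline \citep[Chapter 4]{schumaker1981}. The associated quasi-interpolants reproduce polynomials of degree less than $l$ and $l-1$, respectively.

In the continuous design, let $G_n$ have coefficients $c^0_{jk}=(\zeta_j\otimes\tilde\zeta_k)G_0$ and $c^0_{\infty k}=\tilde\zeta_kG_0(\infty,\cdot)$. Polynomial reproduction and C2 give $\|G_n-G_0\|_\infty\lesssim a_n$. The functional $\zeta_j$ maps the constant one to $1$ and the identity to the Greville point $t_j^*$, and $t_{j+1}^*-t_j^*\asymp1/J$. Since $J=O(K)$, the function $G_0$ differs from its affine Taylor polynomial by $O(J^{-\min(s,2)})$ on the supports of $B_j\tilde B_k$ and $B_{j+1}\tilde B_k$. By C1,
\[
c^0_{j+1,k}-c^0_{jk}\ge(t_{j+1}^*-t_j^*)/A-o(1/J)\gtrsim1/J .
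\]

Call $B_j$ active if it does not vanish identically on $\cT$. For active $B_j$, both $c^0_{jk}$ and $c^0_{\infty k}-c^0_{jk}$ are bounded away from zero. Indeed, they are within $o(1)$ of $G_0(t,m)$ and $G_0(\infty,m)-G_0(t,m)$ at some point with $t\in\cT$. By \eqref{eq:stable}, for small $c$ the active coefficients of $G$ are positive, increasing in $j$, and below $c_{\infty k}$. Give each inactive $B_j$ the coefficient of the last preceding active one, or zero if there is none. Since $B_1$ is inactive for large $n$, the resulting spline satisfies \eqref{eq:cons}, and it equals $G$ on $\Omega$.

In the discrete design, let $G_n(t,\cdot)=\sum_k\{\tilde\zeta_kG_0(t,\cdot)\}\tilde B_k$ for $t\in\cT\cup\{\infty\}$. The error is $O(K^{-s})$. For each $k$, the coefficients increase by amounts bounded away from zero as $t$ runs through $\{0\}\cup\cT\cup\{\infty\}$. For small $c$, those of $G$ also increase. For large $n$, each active $B_j$ is nonzero at exactly one point of $\cT$. Give it the coefficient of $G$ at that point, and fill in the inactive coefficients as before. Since the $B_j$ sum to one, this gives the required member of $\Theta_n$. $\square$

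\end{document}
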